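# Solvability of Ordered Variational Inequalities on All Translates of a Convex Set in Reflexive Banach Lattices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study ordered variational inequalities with values in a Banach lattice, for order-monotone hemicontinuous mappings on a reflexive space that have one strictly monotone coercive scalarization. We prove that such a problem is solvable on every translate of a closed convex set if and only if the mapping vanishes along the critical directions of the set. Neither compactness nor order comparability is assumed. For local mappings on function lattices we determine all these sets, through an additivity property of their support functions. For odd local mappings on sequence lattices, and for an analogous class on general function lattices, the sets are exactly the products of three explicit kinds of factors.

## 1. Introduction

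Let $X$ be a real Banach space with dual $X'$, let $(U;\succcurlyeq)$ be a Banach lattice, and let $f$ map a convex set $C\subseteq X$ into the space $L(X,U)$ of bounded operators. The ordered variational inequality $\mathrm{VOI}(C,f)$ of Li and Wen [1] asks for $x^*\in C$ with
$$f(x^*)(x-x^*)\succcurlyeq 0,\quad \forall x\in C. \tag{1}$$
On a convex cone $K$ it is equivalent [1, Lemma 8] to the ordered complementarity problem $\mathrm{OCP}(K,f)$:
$$x^*\in K,\qquad f(x^*)x^*=0,\qquad f(x^*)x\succcurlyeq0,\quad\forall x\in K. \tag{2}$$
For $U=\mathbb R$, problem (1) is the classical variational inequality $\mathrm{VI}(C,f)$.

Each positive functional $\phi$ on $U$ gives a scalar mapping $f_\phi(x)=\phi\circ f(x)$, and (1) asks for one point that solves all the problems $\mathrm{VI}(C,f_\phi)$. It is therefore overdetermined, and the basic question is when it can be solved. The existence theorem [1, Theorem 10] assumes continuity, a compactness condition, and *linear order comparability*: $f(z)(x-y)$ is comparable with $0$ whenever $z$ lies strictly between $x,y\in C$. Existence theorems for strong vector equilibrium problems, such as those in [2, 3], use quasiconvexity conditions for the same purpose.

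Comparability excludes most problems whose outcomes are really partially ordered, and it is not necessary. Consider $X=\mathbb R^n$ with $n\ge2$, $U=\mathbb R^2$, and
$$f(u)y=\Big(\sum u_iy_i,\ \sum u_i^3y_i\Big). \tag{3}$$
This mapping is not linearly order comparable on $X$. Nevertheless, (1) is solvable on every translate of the standard simplex. It is unsolvable on some translates of the segment $[0,e_1+2e_2]$. Thus solvability depends on how the mapping fits the shape of the set.

We call a closed convex set $C$ *admissible* for $f$ if $\mathrm{VOI}(C-a,f)$ is solvable for every $a\in X$. Assume that $X$ is reflexive and that $f:X\to L(X,U)$ is order monotone and hemicontinuous, with one strictly monotone coercive scalarization. We obtain three results.

1. A set is admissible exactly when $f$ vanishes along its critical directions (Theorem 7). If the scalarizing functional is strictly positive, this says that comparability is needed along these directions and nowhere else.

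2. Let $X$ be a function lattice, and let $f$ be local and normalized by $f(0)=0$. Then $f$ determines a $\sigma$-algebra, and a set is admissible exactly when its support function is additive over this $\sigma$-algebra (Theorem 11).

3. Let $f$ also be of countable type (Definition 15), as is every odd local mapping of our class on a sequence lattice. The marginal outcomes at each point trace a curve in $U$. The admissible sets are then products, with one factor for each class of homothetic curves (Theorem 19). A factor is arbitrary if the curve is a line, and bisubmodular if no nontrivial dilation preserves the curve. A third kind of factor occurs when the dilations preserving the curve form an infinite cyclic group.

The closest earlier work concerns simultaneous optimization. Veinott [4] and Fujishige [5] found polyhedra on which one point minimizes many separable convex functions. Kruglyak and Setterqvist [6] characterized the compact convex subsets of $\mathbb R^n$ each of whose translates contains a common minimizer of all sums $\sum\varphi(x_i)$ with $\varphi$ convex. They also treated the variant for absolute values, and gave infinite-dimensional examples in [7]. These polytopes were identified with base polyhedra in [8], and Schoot Uiterkamp [9] obtained weighted and bisubmodular versions. Those characterizations are finite-dimensional and use all convex $\varphi$ at once. Here the criteria are prescribed, and there may be only two. They may vary from point to point, and the set may be unbounded and infinite-dimensional. To our knowledge, the factors of the third kind and the phenomenon in Example 21 have not appeared in that theory.

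Section 2 collects the tools. Section 3 proves the solvability criterion, Section 4 contains the classification, and Section 5 applies the results to an economy with transport losses.

## 2. Preliminaries

From now on $X$ is reflexive and $C\subseteq X$ is nonempty, closed, and convex. We write $U'_+$ for the positive functionals on $U$. An element $p\in U$ is positive exactly when $\phi(p)\geq0$ for all $\phi\in U'_+$. For $x\in C$ and $\xi\in X'$, put
$$T(x)=\overline{\mathbb R_+(C-x)},\qquad N(x)=\{\xi\in X':\xi\ge0\text{ on }T(x)\},\qquad h_C(\xi)=\inf_{z\in C}\langle\xi,z\rangle. \tag{4}$$
The lower support function $h_C$ takes values in $[-\infty,\infty)$ and is superadditive and upper semicontinuous. We have $\xi\in N(x)$ if and only if $h_C(\xi)=\langle\xi,x\rangle$.

A mapping $F:X\to X'$ is *hemicontinuous* if $\langle F(u+ty),y\rangle\to\langle Fu,y\rangle$ as $t\downarrow0$, for all $u,y$. It is *coercive* if $\langle Fu,u\rangle/\|u\|\to\infty$ as $\|u\|\to\infty$. We use two classical results.

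**Lemma 1** (see [10, 11]). *Let $F:X\to X'$ be monotone, hemicontinuous, and coercive. Then $\mathrm{VI}(C,F-\xi)$ is solvable for every $\xi\in X'$. If $F$ is strictly monotone, then the solution is unique and $F$ is bijective.*

There is no need to assume $0\in C$. Indeed, $2\langle Fu,u-z\rangle\geq\langle Fu,u\rangle+\langle F(2z),u-2z\rangle$, so $F$ is coercive about every point $z$. We also use Minty's observation that $\langle\xi-Fv,u-v\rangle\ge0$ for all $v$ implies $Fu=\xi$.

**Lemma 2** (Brøndsted and Rockafellar [12]). *If $h_C(\xi)>-\infty$, then there are $x_n\in C$ and $\xi_n\in N(x_n)$ with $\xi_n\to\xi$ and $h_C(\xi_n)\to h_C(\xi)$.*

*Definition 3.* A mapping $f:X\to L(X,U)$ satisfies *condition* (M), with reference functional $\phi_0\in U'_+$, if the following hold:

1. $f$ is order monotone: $(f(u)-f(v))(u-v)\succcurlyeq0$ for all $u,v$;
2. $f$ is hemicontinuous: $f(u+ty)y\to f(u)y$ as $t\downarrow0$, for all $u,y$;
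3. $f_0:=f_{\phi_0}$ is strictly monotone and coercive.

Under (M), each $f_0+f_\phi$ with $\phi\in U'_+$ is strictly monotone, hemicontinuous, and coercive.

A *function lattice* is an order ideal of $L^0(\Omega,\Sigma,\mu)$, with $\mu$ $\sigma$-finite, that carries a complete lattice norm and contains a strictly positive function. Every reflexive Banach lattice with a weak unit has this form [13, Theorem 1.b.14]. If $X$ is a reflexive function lattice, then so is $X'$, under the pairing $\int\xi x\,d\mu$. Both norms are order continuous, so dominated a.e. convergence implies norm convergence. Conversely, a norm convergent sequence has a dominated, a.e. convergent subsequence.

*Definition 4.* A mapping $f:X\to L(X,U)$ on a Banach lattice $X$ is *local* if $f(u)y=f(v)y$ whenever $|u-v|\wedge|y|=0$.

The typical example is $f(u)y=\int\gamma(\omega,u(\omega))y(\omega)\,d\mu$ with a $U$-valued integrand $\gamma$.

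**Lemma 5.** *Let $X$ be a reflexive function lattice, and let $f$ be local, satisfy (M), and vanish at $0$. Let $\phi\in U'_+$. Then*
$$f_\phi u\ge f_\phi v\quad\text{a.e. on }\{u\ge v\}. \tag{5}$$
*Moreover, the mapping $R_\phi=f_\phi\circ(f_0+f_\phi)^{-1}$ on $X'$ has the form*
$$R_\phi\xi(\omega)=r_\phi(\omega,\xi(\omega)), \tag{6}$$
*where $r_\phi(\omega,t)$ is measurable in $\omega$, nondecreasing and $1$-Lipschitz in $t$, and zero at $t=0$.*

*Proof.* By locality, $f_\phi u=f_\phi v$ a.e. on $\{u=v\}$. Let $B\subseteq\{u>v\}$ be measurable. Monotonicity applied to $1_Bu+1_{B^c}v$ and $v$ gives $\int_B(f_\phi u-f_\phi v)(u-v)\,d\mu\ge0$. This proves (5).

By (5), the differences $f_0u-f_0v$ and $f_\phi u-f_\phi v$ have opposite signs only on a null set. Hence $R_\phi\xi-R_\phi\eta$ lies a.e. between $0$ and $\xi-\eta$. Also $R_\phi0=0$.

Fix a strictly positive $e\in X'$ and put $r_\phi(\omega,qe(\omega))=R_\phi(qe)(\omega)$ for rational $q$. Outside a null set, on which we put $r_\phi=0$, this extends by continuity to a function with the stated properties. Finally, $|R_\phi\xi-r_\phi(\cdot,\xi)|\le2|\xi-qe|$ a.e. for every rational $q$, which gives (6). □

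## 3. The Solvability of Ordered Variational Inequalities without Order Comparability

This section uses no order on $X$, and $f$ need not be local.

*Definition 6.* The set $C$ is *admissible* for $f$ if $\mathrm{VOI}(C-a,f)$ is solvable for every $a\in X$. A vector $y$ is a *critical direction* of $C$ for $\xi\in X'$ if $\langle\xi,y\rangle=0$ and there is $x\in C$ with $\xi\in N(x)$ and $y\in T(x)$.

**Theorem 7.** *Let $X$ be a reflexive Banach space, let $U$ be a Banach lattice, and let $f:X\to L(X,U)$ satisfy (M). For a nonempty closed convex set $C$, the following are equivalent:*

1. *$C$ is admissible;*
2. *if $x\in C$ and $f_0u\in N(x)$, then $f_\phi u\in N(x)$ for all $\phi\in U'_+$;*
3. *$f(u)y=0$ for every $u\in X$ and every critical direction $y$ of $C$ for $f_0u$.*

*In this case each $\mathrm{VOI}(C-a,f)$ has exactly one solution, and for $x\in C$ and $\phi\in U'_+$,*
$$(f_0+f_\phi)u\in N(x)\quad\Longrightarrow\quad f_0u\in N(x),\ \ f_\phi u\in N(x). \tag{7}$$

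*Proof.* A point $u$ solves $\mathrm{VI}(C-a,F)$ exactly when $x=u+a\in C$ and $Fu\in N(x)$. A solution of $\mathrm{VOI}(C-a,f)$ must be the unique solution of $\mathrm{VI}(C-a,f_0+f_\phi)$ for every $\phi\in U'_+$, including $\phi=0$. This proves the equivalence of Parts 1 and 2, the uniqueness, and (7).

*Part 1 implies Part 3.* Let $\xi=f_0u\in N(x)$, $y\in T(x)$, and $\langle\xi,y\rangle=0$. Fix $\phi\in U'_+$. Part 2 gives $\langle f_\phi u,y\rangle\ge0$, and we prove the reverse inequality.

For $0<\varepsilon\le1$, define $u_\varepsilon$ by $f_0u_\varepsilon+\varepsilon f_\phi u_\varepsilon=\xi$. By (7), both summands are nonnegative at $y$, so both vanish there. Using also the monotonicity of $f_0$, we obtain
$$\langle f_\phi u_\varepsilon,y\rangle=0,\qquad \varepsilon\langle f_\phi u_\varepsilon,u_\varepsilon-u\rangle=-\langle f_0u_\varepsilon-f_0u,u_\varepsilon-u\rangle\le0. \tag{8}$$
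The points $u_\varepsilon$ are bounded, since $\langle f_0u_\varepsilon,u_\varepsilon\rangle\le(\|\xi\|+\|f_\phi0\|)\|u_\varepsilon\|$. Let $\bar u$ be their weak limit along a sequence $\varepsilon\downarrow0$. For every $v$ we have
$$\langle\xi-f_0v-\varepsilon f_\phi v,u_\varepsilon-v\rangle\ge0.$$
Passing to the limit and using Minty's observation gives $f_0\bar u=\xi$, so $\bar u=u$.

For $t>0$, monotonicity and (8) yield
$$\langle f_\phi(u-ty),u_\varepsilon-u+ty\rangle\le\langle f_\phi u_\varepsilon,u_\varepsilon-u+ty\rangle\le0.$$
Let $\varepsilon\downarrow0$ along the sequence, divide by $t$, and let $t\downarrow0$. This gives $\langle f_\phi u,y\rangle\le0$. Since $\phi$ is arbitrary, $f(u)y=0$.

*Part 3 implies Part 1.* Fix $a$ and $\phi$, and put $F=f_0+f_\phi$. Let $u$ solve $\mathrm{VI}(C-a,f_0+F)$. Then $x=u+a\in C$ and $\zeta:=f_0u+Fu\in N(x)$. We claim that $f_0u\in N(x)$.

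Apply Lemma 1 in $X\times X$ to the mapping $(v_0,v_1)\mapsto(f_0v_0,Fv_1-\zeta)$ on the closed convex cone $\{(v_0,v_1):v_0-v_1\in T(x)\}$. Let $(u_0,u_1)$ be the solution, and put $y=u_0-u_1\in T(x)$. The directions $(z,z)$ with $z\in X$, $(z,0)$ with $z\in T(x)$, and $(-y,0)$ are feasible. Testing with them gives
$$f_0u_0+Fu_1=\zeta,\qquad f_0u_0\in N(x),\qquad\langle f_0u_0,y\rangle=0. \tag{9}$$
Thus $y$ is critical for $f_0u_0$, and Part 3 gives $\langle Fu_0,y\rangle=0$. On the other hand, $\langle Fu_1,y\rangle=\langle\zeta,y\rangle\ge0$. Hence
$$\langle Fu_0-Fu_1,u_0-u_1\rangle\le0,$$
and strict monotonicity gives $u_0=u_1$. Now $(f_0+F)u_0=\zeta$, so $u_0=u$, and the claim follows from (9).

Therefore $u$ is the solution $u^*$ of $\mathrm{VI}(C-a,f_0)$, which does not depend on $\phi$. Replacing $\phi$ by $n\phi$, we see that $u^*$ solves $\mathrm{VI}(C-a,\frac2nf_0+f_\phi)$ for every $n$. Letting $n\to\infty$ shows that it solves every $\mathrm{VI}(C-a,f_\phi)$, and hence $\mathrm{VOI}(C-a,f)$. □

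The passage from the tangency condition in Part 3 to the invariance in Part 2 is analogous to the Nagumo–Brezis theorem on flow-invariant sets [14]. The next result locates the hypothesis of [1] precisely.

**Corollary 8.** *In Theorem 7, suppose that $\phi_0$ is strictly positive. Then $C$ is admissible if and only if $f(u)y$ is comparable with $0$ whenever $y$ is critical for $f_0u$. All nonempty closed convex sets are admissible if and only if $f$ is linearly order comparable on $X$.*

*Proof.* An element that is comparable with $0$ and annihilated by $\phi_0$ is zero. This gives the first assertion and the sufficiency in the second. Conversely, given $u$ and $y$, change the sign of $y$ if necessary so that $\langle f_0u,y\rangle\ge0$. Part 2 of Theorem 7, with $C=\mathbb R_+y$ and $x=0$, gives $f(u)y\succcurlyeq0$. □

Admissibility also decides the solvability of problems that are not monotone.

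**Corollary 9.** *In Theorem 7, suppose that $\phi_0$ is strictly positive and $C$ is compact. Then $C$ is admissible if and only if $\mathrm{VOI}(C,g)$ is solvable for every norm continuous $g:C\to L(X,U)$ with values in $f(X)$.*

*Proof.* Let $C$ be admissible. The scalar problem $\mathrm{VI}(C,g_{\phi_0})$ has a solution $x$, by the classical case $U=\mathbb R$ of [1, Corollary 12]. Write $g(x)=f(u)$. Part 2 of Theorem 7 shows that $x$ solves $\mathrm{VOI}(C,g)$.

Conversely, let $f_0u\in N(x)$, and let $z$ solve the problem for the constant mapping $g=f(u)$. Then $f(u)(x-z)\succcurlyeq0$, while $\phi_0$ is nonpositive at this element. So it is zero, and $x$ also solves that problem. This is Part 2. □

## 4. The Structure of Admissible Sets in Banach Lattices

Let $X$ and $f$ be as in Lemma 5, and fix any choice of the functions $r_\phi$. Write $\mathbb R_*=\mathbb R\setminus\{0\}$.

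*Definition 10.* Let $\Sigma_f$ be the $\sigma$-algebra on $\Omega\times\mathbb R_*$ generated by the functions
$$m_{\phi,\lambda}(\omega,t)=\frac{r_\phi(\omega,\lambda t)}{\lambda t},\qquad\phi\in U'_+,\ \lambda>0. \tag{10}$$
For a product measurable set $A\subseteq\Omega\times\mathbb R_*$ and $\xi\in X'$, put
$$R_A\xi(\omega)=\int_0^{\xi(\omega)}1_A(\omega,t)\,dt. \tag{11}$$

Thus $R_A\xi$ measures the part of the region between $0$ and $\xi$ that lies in $A$. The mapping $R_A$ is $1$-Lipschitz on $X'$, and $R_A\xi+R_{A^c}\xi=\xi$. The following is our main structure theorem.

**Theorem 11.** *Let $X$ be a reflexive function lattice and $U$ a Banach lattice. Let $f:X\to L(X,U)$ be local and satisfy (M), with $f(0)=0$. For a nonempty closed convex set $C$, the following are equivalent:*

1. *$C$ is admissible;*
2. *$R_AN(x)\subseteq N(x)$ for all $x\in C$ and $A\in\Sigma_f$;*
3. *for all $\xi\in X'$ and $A\in\Sigma_f$,*
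$$h_C(\xi)=h_C(R_A\xi)+h_C(R_{A^c}\xi). \tag{12}$$

*Proof.* *Part 1 implies Part 2.* Fix $x\in C$ and write $N=N(x)$. For $\xi\in N$, let $E_\xi$ be the norm closure of the linear space
$$F_\xi=\{\eta\in X':\ |\eta|\le k|\xi|\text{ and }k\xi\pm\eta\in N\text{ for some }k>0\}. \tag{13}$$
Then $\xi\in E_\xi$, and $E_{s\xi}=E_\xi$ for $s>0$. The elements of $E_\xi$ vanish a.e. on $\{\xi=0\}$.

For a bounded product measurable function $m$ on $\Omega\times\mathbb R_*$, let $m[\xi]$ equal $m(\omega,\xi(\omega))$ where $\xi\ne0$, and $0$ elsewhere. Let $\mathcal M$ be the set of those $m$ for which
$$m[\xi]\,E_\xi\subseteq E_\xi,\quad\forall\xi\in N. \tag{14}$$

*Step 1: each $m_{\phi,\lambda}$ belongs to $\mathcal M$.* Let $\eta\in F_\xi$, with $k$ as in (13). For $|\varepsilon|\le1/k$, put $\xi_\varepsilon=\xi+\varepsilon\eta$. Then $\xi_{\pm\varepsilon}\in N$ and $|\xi_\varepsilon|\le2|\xi|$.

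For $s>0$, put $\zeta=R_\phi(s\xi_\varepsilon)/s$. By (7), both $\zeta$ and $\xi_\varepsilon-\zeta$ belong to $N$. Consequently,
$$2\xi+\zeta\in N,\qquad 2\xi-\zeta=\xi_{-\varepsilon}+(\xi_\varepsilon-\zeta)\in N,\qquad|\zeta|\le2|\xi|.$$
So $\zeta\in F_\xi$. Let $z\in X$ annihilate $E_\xi$. Integrating the identity $\langle\zeta,z\rangle=0$ over $0<s<\lambda$ gives
$$\int_\Omega Q(\omega,\lambda\xi_\varepsilon(\omega))\,z(\omega)\,d\mu=0,\qquad\text{where } Q(\omega,t)=\int_0^t\frac{r_\phi(\omega,\tau)}{\tau}\,d\tau.$$
The function $Q(\omega,\cdot)$ is $1$-Lipschitz and is differentiable at every $t\neq0$, while $\eta=0$ a.e. on $\{\xi=0\}$. We may therefore differentiate under the integral at $\varepsilon=0$, with dominating function $\lambda|\eta z|$. The result is $\langle m_{\phi,\lambda}[\xi]\eta,z\rangle=0$.

By reflexivity and the Hahn–Banach theorem, $m_{\phi,\lambda}[\xi]\eta\in E_\xi$. Since $F_\xi$ is dense in $E_\xi$, (14) follows.

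*Step 2: for $A\in\Sigma_f$, the functional $R_A\xi$ vanishes at the critical directions for $\xi$.* The set $\mathcal M$ is an algebra containing the constants. It is closed under bounded pointwise limits of sequences, because the norm of $X'$ is order continuous. By Step 1 and the functional monotone class theorem, $1_A\in\mathcal M$. Hence
$$1_A[s\xi]\,\xi\in E_{s\xi}=E_\xi,\qquad \xi\in N,\ s>0.$$
Let $y\in T(x)$ and $\langle\xi,y\rangle=0$. For $\eta\in F_\xi$ we have $0\le\langle k\xi\pm\eta,y\rangle=\pm\langle\eta,y\rangle$, so $y$ annihilates $E_\xi$. By Fubini's theorem,
$$\langle R_A\xi,y\rangle=\int_0^1\langle1_A[s\xi]\,\xi,y\rangle\,ds=0.$$
The point $x\in C$ was arbitrary, so this covers every critical direction.

*Step 3: invariance.* Define $\tilde f:X\to L(X,\mathbb R^2)$ by
$$\tilde f(u)y=\big(\langle f_0u,y\rangle,\ \langle R_Af_0u,y\rangle\big).$$
By (5) and (11),
$$0\le\langle R_Af_0u-R_Af_0v,u-v\rangle\le\langle f_0u-f_0v,u-v\rangle.$$
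Thus $\tilde f$ is order monotone and hemicontinuous, and it satisfies (M) with the first coordinate as reference functional. Step 2 says that $\tilde f$ satisfies Part 3 of Theorem 7. Part 2 of that theorem and the surjectivity of $f_0$ now give $R_AN(x)\subseteq N(x)$.

*Part 2 implies Part 1.* Fix $\phi$ and put
$$\rho=\limsup_{n\to\infty}\big((n+1)m_{\phi,1+1/n}-n\,m_{\phi,1}\big).$$
The terms are difference quotients of $r_\phi(\omega,\cdot)$. So $\rho$ is $\Sigma_f$-measurable, $0\le\rho\le1$, and $r_\phi(\omega,t)=\int_0^t\rho(\omega,\tau)\,d\tau$. With $A_s=\{\rho>s\}$, we have pointwise
$$R_\phi\xi=\int_0^1R_{A_s}\xi\,ds,\qquad \xi-R_\phi\xi=\int_0^1R_{A_s^c}\xi\,ds.$$
By Part 2 and Fubini's theorem, both belong to $N(x)$ when $\xi$ does.

Let $u$ solve $\mathrm{VI}(C-a,f_0+f_\phi)$, and take $\xi=(f_0+f_\phi)u$ and $x=u+a$. We get $f_\phi u\in N(x)$ and $f_0u\in N(x)$. Hence the unique solution of $\mathrm{VI}(C-a,f_0)$ solves every $\mathrm{VI}(C-a,f_\phi)$.

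*Parts 2 and 3 are equivalent.* For $\xi\in N(x)$, equality (12) holds exactly when $R_A\xi$ and $R_{A^c}\xi$ both belong to $N(x)$. So Part 3 implies Part 2. Conversely, Part 2, Lemma 2, and upper semicontinuity give "$\le$" in (12) whenever $h_C(\xi)>-\infty$. That inequality is trivial otherwise, and "$\ge$" is superadditivity. □

*Remark 12.* The normalization $f(0)=0$ loses nothing. Let $f$ be local and satisfy (M), and let $f_0u_0=0$. Since $0\in N(x)$ for every $x\in C$, Theorem 7 shows that $f(u_0)$ is constant on every admissible set. Hence $C$ is admissible for $f$ exactly when $f(u_0)$ is constant on $C$ and $C$ is admissible for $f(\cdot+u_0)-f(u_0)$.

**Corollary 13.** *Let $X$ and $f$ be as in Theorem 11, and let $K$ be a closed convex cone with dual cone $K^*$. Then $\mathrm{OCP}(K,f(\cdot-a))$ is solvable for every $a\in X$ if and only if $R_AK^*\subseteq K^*$ for all $A\in\Sigma_f$.*

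*Proof.* The function $h_K$ is $0$ on $K^*$ and $-\infty$ elsewhere. Apply Part 3 of Theorem 11. □

For a measurable set $B\subseteq\Omega$ and $A=B\times\mathbb R_*$, the right side of (12) is the lower support function of $1_BC+1_{B^c}C\supseteq C$. So for such $A$, the validity of (12) for all $\xi$ means that
$$1_BC+1_{B^c}C=C. \tag{15}$$
This also settles symmetric linear problems, which need not be local.

**Corollary 14.** *Let $X$ be a separable Hilbert space and $f(u)y=b(u,y)$, where $b:X\times X\to U$ is bounded, bilinear, and symmetric, $b(u,u)\succcurlyeq0$, and $\phi_0\circ b$ is the inner product for some $\phi_0\in U'_+$. Then $C$ is admissible if and only if $PC+(I-P)C=C$ for every spectral projection $P$ of each operator $f_\phi$.*

*Proof.* By Part 2 of Theorem 7, it suffices to treat each pair $(f_0,f_\phi)$, with values in $\mathbb R^2$. By the spectral theorem, we may take $X=L^2(\mu)$ and let $f_\phi$ be multiplication by a function $\beta$. The pair is then local, and its $\sigma$-algebra consists of the sets $\beta^{-1}(S)\times\mathbb R_*$ with $S$ Borel. Apply Theorem 11 and (15). □

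For unit balls, this conclusion is related to the description of centralizers by Alfsen and Effros [15]. We now make Theorem 11 explicit for nonlinear mappings.

A *profile* is an odd, continuous, order-increasing map $\kappa:\mathbb R\to U$ with $\phi_0(\kappa(t))=t$. Its *curve* is $\Gamma=\kappa(\mathbb R)$. Two curves are *homothetic* if $\tilde\Gamma=c\Gamma$ for some $c>0$; equivalently, $\tilde\kappa(ct)=c\kappa(t)$ for all $t$. The set
$$H(\Gamma)=\{c>0:c\Gamma=\Gamma\}$$
is a closed subgroup of $(0,\infty)$. So it is $\{1\}$, or $c^{\mathbb Z}$ for some $c>1$, or $(0,\infty)$. The last case occurs exactly when $\Gamma$ is a line.

*Definition 15.* A mapping $f$ as in Theorem 11 is *of countable type* if there are a countable measurable partition $\{\Omega_j\}$ of $\Omega$, a measurable weight $w:\Omega\to(0,\infty)$, and profiles $\kappa_j$ with pairwise nonhomothetic curves $\Gamma_j$, such that
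$$f_\phi u=w\,\phi\big(\kappa_j(f_0u/w)\big)\quad\text{a.e. on }\Omega_j,\qquad u\in X,\ \phi\in U'_+. \tag{16}$$

If $\mu$ is counting measure, every odd $f$ as in Theorem 11 is of countable type. Indeed, put $\gamma_i(t)=f(te_i)e_i$. By (M), $\phi_0\circ\gamma_i$ is an increasing homeomorphism of $\mathbb R$, so $\gamma_i\circ(\phi_0\circ\gamma_i)^{-1}$ is a profile. Group the coordinates by homothety, and choose $w$ so that $\gamma_i(\mathbb R)=w(i)\Gamma_j$ on $\Omega_j$.

On any measure space, (16) also holds, with one block and $w=1$, if $f_\phi u=\phi\circ\gamma\circ u$ for a single odd, continuous, increasing $\gamma:\mathbb R\to U$ with $\phi_0\circ\gamma$ bijective.

Let $H$ be $\{1\}$ or $c^{\mathbb Z}$, and let $D$ be $(0,\infty)$ or $[1,c)$, respectively. The *layers* of $\xi\in X'$ are
$$L_t\xi=w\,\ell_t(\xi/w),\qquad\ell_t(\tau)=\operatorname{sgn}(\tau)\sum_{g\in H,\ gt<|\tau|}g,\qquad t>0. \tag{17}$$
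For $g\in H$ we have $\ell_t(g\tau)=g\ell_t(\tau)$ and $L_{gt}=g^{-1}L_t$. Also $|L_t\xi|\le M|\xi|/t$, with $M$ depending only on $H$. By dominated convergence, $t\mapsto L_t\xi$ is right continuous in norm, and hence Borel.

If $\xi_n\to\xi$ in $X'$, then along a subsequence $L_t\xi_n\to L_t\xi$ for almost every $t\in D$. To see this, take a dominated, a.e. convergent subsequence. The function $\ell_t$ is continuous off $\pm tH$, and the disjoint sets $\{|\xi|/w\in tH\}$, $t\in D$, are null for all but countably many $t$.

For an $H$-invariant Borel set $S\subseteq(0,\infty)$, put $A(S)=\{(\omega,t):|t|/w(\omega)\in S\}$. The sets $gD$, $g\in H$, partition $(0,\infty)$, so pointwise
$$R_{A(S)}\xi=\int_{S\cap D}L_t\xi\,dt,\qquad\text{and in particular}\quad\xi=\int_DL_t\xi\,dt. \tag{18}$$

*Definition 16.* The set $C$ is *$(H,w)$-layered* if
$$h_C(\xi)=\int_Dh_C(L_t\xi)\,dt,\quad\forall\xi\in X'. \tag{19}$$
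Let $\mathcal S$ be the set of measurable $s:\Omega\to\{-1,0,1\}$ with $ws\in X'$, with the metric $\|w(s-s')\|$. Put $s\sqcup s'=\operatorname{sgn}(s+s')$ and $s\sqcap s'=s+s'-s\sqcup s'$. The set $C$ is *bisubmodular with weight $w$* if
$$C=\{x\in X:\langle ws,x\rangle\le v(s),\ \forall s\in\mathcal S\} \tag{20}$$
for a lower semicontinuous $v:\mathcal S\to(-\infty,\infty]$ satisfying $v(0)=0$ and
$$v(s\sqcup s')+v(s\sqcap s')\le v(s)+v(s').$$

The integrand in (19) is at most the integrable function $\langle L_t\xi,x\rangle$, for any $x\in C$. So the integral is defined, and "$\ge$" always holds in (19). Both properties in Definition 16 are invariant under translation of $C$.

**Lemma 17.** *The following are equivalent:*

1. *(12) holds for all $\xi$ and all sets $A(S)$ with $S$ Borel and $H$-invariant;*
2. *$L_tN(x)\subseteq N(x)$ for all $x\in C$ and $t>0$;*
3. *$C$ is $(H,w)$-layered.*

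*Proof.* We may assume $0\in C$, so that $h_C\le0$.

Assume Part 1, and let $\xi\in N(x)$ and $t\in D$. For small $\varepsilon>0$, taking $S=H\cdot[t,t+\varepsilon)$ in (18) gives $\varepsilon^{-1}\int_t^{t+\varepsilon}L_\tau\xi\,d\tau\in N(x)$. Letting $\varepsilon\downarrow0$ gives $L_t\xi\in N(x)$. The identity $L_{gt}=g^{-1}L_t$ extends this to all $t>0$.

Assume Part 2. By (18), equality (19) holds for $\xi\in N(x)$. If $h_C(\xi)>-\infty$, take $\xi_n$ from Lemma 2 and pass to a subsequence whose layers converge for almost every $t$. Fatou's lemma and upper semicontinuity give
$$h_C(\xi)=\lim_n\int_Dh_C(L_t\xi_n)\,dt\le\int_Dh_C(L_t\xi)\,dt.$$
Since the reverse inequality always holds, Part 3 follows.

Assume Part 3. By (18), $h_C(R_{A(S)}\xi)\ge\int_{S\cap D}h_C(L_t\xi)\,dt$. Adding the same inequality for the complement of $S$ gives "$\le$" in (12), which proves Part 1. □

For $H=\{1\}$, formula (19) is a signed Choquet integral. The next lemma adapts to our spaces the convexity theorems of Choquet [16], Lovász [17], and Qi [18], using the usual uncrossing argument.

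**Lemma 18.** *A nonempty closed convex set is $(\{1\},w)$-layered if and only if it is bisubmodular with weight $w$.*

*Proof.* Put $\sigma(\xi)=-h_C(-\xi)$. Since $L_t$ is odd, (19) is equivalent to the same formula for $\sigma$.

Let $C$ be layered, and put $v(s)=\sigma(ws)$. The layers of $w(s+s')$ are $w(s\sqcup s')$ for $t<1$, $w(s\sqcap s')$ for $1\le t<2$, and $0$ afterwards. Hence
$$v(s\sqcup s')+v(s\sqcap s')=\sigma(ws+ws')\le v(s)+v(s').$$
If $x$ satisfies the inequalities in (20), then (18) gives $\langle\xi,x\rangle\le\sigma(\xi)$ for all $\xi$, so $x\in C$. Thus (20) holds.

Conversely, let (20) hold. After a translation, $0\in C$ and $v\ge0$. Define
$$\hat v(\xi)=\int_0^\infty v(L_t\xi/w)\,dt.$$
This function is positively homogeneous, satisfies $\hat v(ws)=v(s)$, and is lower semicontinuous by Fatou's lemma. We show that it is subadditive. Let $\hat v(\xi)$ and $\hat v(\eta)$ be finite.

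First suppose that $\xi/w$ and $\eta/w$ are simple. Partition the union of their supports into finitely many cells on which both are constant. Let $\mathcal S_0$ be the finite set of $s\in\mathcal S$ that are constant on the cells, vanish elsewhere, and have $v(s)<\infty$. The layers of $\xi$ and $\eta$ give weights $\lambda_s\ge0$ on $\mathcal S_0$ with
$$\xi+\eta=w\sum\lambda_ss,\qquad\sum\lambda_sv(s)\le\hat v(\xi)+\hat v(\eta).$$
The weights with these two properties and the same total mass form a compact set. Choose among them a minimizer of $\sum\lambda_s\sqrt{n(s)}$, where $n(s)$ counts the cells on which $s\ne0$.

Suppose that $s,s'$ have positive weights and that neither is obtained from the other by setting some values to zero. Then
$$n(s\sqcap s')<\min\{n(s),n(s')\},\qquad n(s\sqcap s')+n(s\sqcup s')\le n(s)+n(s').$$
Moving equal small weights from $s,s'$ to $s\sqcap s',s\sqcup s'$ preserves the constraints. It lowers the minimized sum, by strict concavity, which is impossible. So the elements of positive weight are nested, and the nonzero ones are the layers of $\xi+\eta$ divided by $w$. Hence $\hat v(\xi+\eta)=\sum\lambda_sv(s)\le\hat v(\xi)+\hat v(\eta)$.

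For general $\xi$ and $1\le k\le n^2$, choose $t_k\in[k/n,(k+1)/n]$ at which $v(L_t\xi/w)$ is at most its mean over that interval. Put $\xi_n=\frac1n\sum_kL_{t_k}\xi$. Then $\xi_n/w$ is simple and $\hat v(\xi_n)\le\hat v(\xi)$. Also $|\xi_n|\le|\xi|$ and $\xi_n\to\xi$ pointwise, hence in norm. Approximating $\eta$ in the same way and using lower semicontinuity proves subadditivity.

Thus $\hat v$ is the support function of $\{x:\langle\xi,x\rangle\le\hat v(\xi)\text{ for all }\xi\}$. By (18), this set is $C$. So $\sigma=\hat v$, and $C$ is layered. □

**Theorem 19.** *Let $X$ and $f$ be as in Theorem 11, with $f$ of countable type. A nonempty closed convex set $C$ is admissible if and only if*
$$C=\{x\in X:1_{\Omega_j}x\in C_j\text{ for all }j\}, \tag{21}$$
*where the closed convex sets $C_j\subseteq1_{\Omega_j}X$ are as follows:*

1. *if $\Gamma_j$ is a line, then $C_j$ is arbitrary;*
2. *if $H(\Gamma_j)=\{1\}$, then $C_j$ is bisubmodular with weight $w$;*
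3. *if $H(\Gamma_j)=c^{\mathbb Z}$ with $c>1$, then $C_j$ is $(c^{\mathbb Z},w)$-layered.*

*Proof.* We first compute $\Sigma_f$. Put $H_j=H(\Gamma_j)$, $k_{\phi,j}=\phi\circ\kappa_j$, and $\rho_{\phi,j}=k_{\phi,j}\circ(\mathrm{id}+k_{\phi,j})^{-1}$. By (16), we may take $r_\phi(\omega,t)=w\rho_{\phi,j}(t/w)$ on $\Omega_j$. Then
$$m_{\phi,\lambda}(\omega,t)=\frac{\rho_{\phi,j}(\lambda\tau)}{\lambda\tau},\qquad\tau=\frac{|t|}{w(\omega)}.$$
All these functions agree at $(j,\tau)$ and $(j',c\tau)$ exactly when $\rho_{\phi,j'}(cs)=c\rho_{\phi,j}(s)$ for all $\phi$ and $s$. The graph of $k_{\phi,j}$ is $\{(s-\rho_{\phi,j}(s),\rho_{\phi,j}(s)):s\in\mathbb R\}$. So the last condition says that $\kappa_{j'}(ct)=c\kappa_j(t)$ for all $t$, that is, $j=j'$ and $c\in H_j$.

The generators therefore define continuous functions that separate the points of the $\sigma$-compact metrizable space
$$Y=\bigsqcup_j\,(0,\infty)/H_j.$$
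By the Lindelöf property, countably many of them separate points, and these give a continuous injection of $Y$ into $\mathbb R^{\mathbb N}$. Closed sets have $\sigma$-compact, hence Borel, images. So the functions generate the Borel sets of $Y$. Consequently, $\Sigma_f$ consists of the sets that agree over each $\Omega_j$ with $A(S_j)$, for some $H_j$-invariant Borel set $S_j$.

Translate $C$ so that $0\in C$. If $C$ is admissible, then Theorem 11 gives (15) for each $B=\Omega_j$. Put $C_j=C\cap1_{\Omega_j}X$. By (15), $1_{\Omega_j}C=C_j$, and finite sums of elements from distinct $C_j$ belong to $C$. Closedness and order continuity give (21).

Now let $C\ni0$ be any set of the form (21). Then $h_{C_j}(\xi)=h_C(1_{\Omega_j}\xi)\le0$ and $h_C=\sum_jh_{C_j}$. Thus (12) holds for all $A\in\Sigma_f$ exactly when each $C_j$ satisfies (12) for the sets $A(S)$ with $S$ invariant under $H_j$. This is no restriction if $H_j=(0,\infty)$. In the other cases, Lemmas 17 and 18 give the stated conditions, and Theorem 11 completes the proof. □

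*Remark 20.* A polytope in $\mathbb R^n$ is $(H,w)$-layered if and only if each edge is parallel to one of the vectors
$$e_i,\qquad e_i/w_i\pm g\,e_k/w_k\quad(i\ne k,\ g\in H). \tag{22}$$
In particular, the three classes in Theorem 19 are distinct for blocks with at least three coordinates.

For sufficiency, let $d$ be a multiple of a vector in (22). Since $\ell_t$ is odd, nondecreasing, and commutes with $H$, the inequality $\langle\xi,d\rangle\ge0$ implies $\langle L_t\xi,d\rangle\ge0$. So a vertex minimizing $\xi$ minimizes every $L_t\xi$, which gives (19).

For necessity, suppose that $\xi$ annihilates none of the vectors (22). Then $t\mapsto L_t\xi$ jumps by a nonzero multiple of $e_i$ at $t=|\xi_i|/w_i$, so the layers span $\mathbb R^n$. By Lemma 17, $\xi$ has a unique minimizer. The functionals minimized along an edge of direction $d$ are therefore covered by the countably many hyperplanes orthogonal to (22). These functionals contain a relatively open subset of $d^\perp$, so $d^\perp$ is one of the hyperplanes.

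In lattices without atoms, Theorem 11 covers more than Theorem 19.

*Example 21.* Let $\Omega=(\mathbb R/2\pi\mathbb Z)^2$, $X=L^2(\Omega)$, and $\theta_s\omega=\omega+s(1,\sqrt2)$. Put $\gamma(\omega,0)=0$ and
$$\gamma(\omega,t)=t\big(5+\cos(\omega_1+\ln|t|)+\cos(\omega_2+\sqrt2\ln|t|)\big).$$
This function is strictly increasing and Lipschitz in $t$. So the local mapping
$$f(u)y=\Big(\int uy,\ \int\gamma(\cdot,u)y\Big)$$
satisfies (M) with $f_0u=u$. We have $\gamma(\omega,e^st)=e^s\gamma(\theta_s\omega,t)$, and $\gamma(\omega,\cdot)$ determines $\omega$. Thus two points have homothetic curves exactly when they lie on the same orbit of $\theta$. The orbits are null, so $f$ is not of countable type.

Put $\Delta_s\xi=\xi-e^s\xi\circ\theta_s$. The identity above shows that $\Delta_su$ and $\Delta_s(\gamma(\cdot,u))$ have the same sign a.e. For any real $s_1,\dots,s_n$, let
$$C=\Big\{\sum_k\Delta_{s_k}^*y_k:|y_k|\le1\Big\}.$$
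The minimizers of $\xi$ on this weakly compact convex set depend only on the signs of the functions $\Delta_{s_k}\xi$. By Part 2 of Theorem 7, $C$ is admissible. Here no curve is a line, yet the exchange rates $e^{s_k}$ may generate a dense subgroup of $(0,\infty)$.

## 5. An Application

The three cases of Theorem 19 have a simple economic meaning.

*Example 22.* Consider $n$ regions joined by a finite connected network. An arc $\alpha$ from $i$ to $k\ne i$ has a capacity $b_\alpha>0$ and a gain $c_\alpha>0$: one unit sent from $i$ arrives at $k$ as $c_\alpha$ units. The feasible net deliveries form the set
$$C=\Big\{\sum_\alpha y_\alpha d_\alpha:0\le y_\alpha\le b_\alpha\Big\},\qquad d_\alpha=c_\alpha e_k-e_i.$$
Given a demand $a\in\mathbb R^n$, the deviation $u=x-a$ is judged by $m$ criteria, namely the coordinates of
$$\sum_i\int_0^{u_i}\gamma_i(t)\,dt\in\mathbb R^m.$$
Assume that each $\gamma_i:\mathbb R\to\mathbb R^m$ is odd, continuous, and coordinatewise nondecreasing, and that the sum of its coordinates is a bijection of $\mathbb R$. Put $\Gamma_i=\gamma_i(\mathbb R)$.

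*A plan that is best for all $m$ criteria exists for every demand if and only if $\Gamma_i=c_\alpha\Gamma_k$ for every arc $\alpha$ from $i$ to $k$.*

*Proof.* The mapping $f(u)y=\sum_i\gamma_i(u_i)y_i$ satisfies (M), with $\phi_0$ the sum of the coordinates. By convexity, the plans that are best for all criteria correspond to the solutions of $\mathrm{VOI}(C-a,f)$. Note that
$$f(u)d_\alpha=c_\alpha\gamma_k(u_k)-\gamma_i(u_i).$$

Let $C$ be admissible. If $\langle f_0u,d_\alpha\rangle=0$, then $f_0u$ has a minimizer on $C$ with $y_\alpha=0$, so $d_\alpha$ is critical. Theorem 7 gives $\gamma_i(u_i)=c_\alpha\gamma_k(u_k)$. The equation $\langle f_0u,d_\alpha\rangle=0$ pairs the values of $u_i$ and $u_k$ bijectively, so $\Gamma_i=c_\alpha\Gamma_k$.

Conversely, under this condition $f(u)d_\alpha$ is a difference of two points of $\Gamma_i$, and the points of $\Gamma_i$ are ordered by their values under $\phi_0$. So $f(u)d_\alpha$ has the sign of $\langle f_0u,d_\alpha\rangle$. A flow that minimizes $f_0u$ does so on each arc separately, and hence it minimizes every $f_\phi u$. This is Part 2 of Theorem 7. □

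*Remark 23.* Let $G$ be the group of products of gains along closed walks, where an arc traversed backwards contributes $1/c_\alpha$. The condition in Example 22 determines all the curves from $\Gamma_1$, and it is consistent exactly when $G\subseteq H(\Gamma_1)$.

If $G=\{1\}$, any curve $\Gamma_1$ is possible. If $G$ is dense, all the curves are the same line, so the criteria must be proportional. If $G=c^{\mathbb Z}$ with $c>1$, nonproportional criteria can still agree at every demand. For $m=2$ and small $\varepsilon>0$, one may take
$$\gamma_1(t)=\big(t,\ t+\varepsilon t\sin(2\pi\log_c|t|)\big).$$

Finally, replace the network by any polytope of feasible deliveries, and suppose that no $\Gamma_i$ is a line. By Theorem 19 and Remark 20, a single edge involving three regions implies that, for some demand, no plan is best for all the criteria.
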